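# Equivalence of Linear Gaussian Causal Models with Unobserved Confounding: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear causal models with unobserved variables, observational equivalence has a graphical characterization when the mixing matrix can be recovered, as under non-Gaussian noise. The Gaussian problem is older and has remained open. We prove three results about it, calling two diagrams equivalent when their sets of covariance matrices have the same closure.

First, linear Gaussian models are universal. In suitable rational coordinates, the image of any integer polynomial map is the model of an acyclic diagram of polynomial size. This holds for $\mathbb R^d$-valued variables, for all $d$ at once, with noncommutative polynomials in $d\times d$ matrices and their transposes.

Second, it is undecidable whether two acyclic mixed graphs are equivalent in every dimension $d$. This holds even when they imply the same equality constraints and differ only in the position of one bidirected edge. Hence no effective system of graphical rules is sound and complete for this relation.

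Third, for scalar variables, equivalence is $\forall\exists\mathbb R$-complete, both for acyclic mixed graphs and for DAGs whose unobserved variables are root confounders.

## 1. Introduction

Observational data determine a causal diagram at best up to equivalence, so a theory of causal discovery starts from a description of the equivalence classes. Without unobserved variables the description is classical. Two DAGs are equivalent exactly when they have the same adjacencies and v-structures (Verma and Pearl, 1990), and exactly when they are connected by reversals of covered edges (Chickering, 1995). These criteria do not depend on whether a vertex stands for a scalar or a vector.

With unobserved variables, the most complete results concern linear models whose mixing matrix is identifiable (Hoyer et al., 2008). Yang et al. (2024) call this condition *separability*. They use it to describe the equivalence classes of models with both confounding and measurement error. Dai et al. (2026) give a graphical criterion for non-Gaussian models with arbitrary latent structure and cycles. Neither result covers Gaussian noise, where separability fails and only the covariance matrix is informative.

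Rules for producing covariance-equivalent models go back to Stelzl (1986) and Lee and Hershberger (1990); see Drton (2018) for a survey of the area. Nowzohour et al. (2017) give necessary conditions and, separately, sufficient conditions for bow-free graphs. Améndola et al. (2020) extend the latter to graphs with cycles. Ghassami et al. (2020) treat cyclic graphs without confounding. The coarser relation of having the same equality constraints (van Ommen and Mooij, 2017) can be decided in randomized polynomial time for bow-free graphs (van Ommen, 2024), and it is the target of recent learning methods (Asiaee et al., 2026). To our knowledge, no published work characterizes equivalence for general Gaussian diagrams with confounding, or shows that this cannot be done.

We establish the following.

1. **Universality.** Acyclic linear Gaussian models reproduce the images of arbitrary polynomial maps, including noncommutative ones (Theorem 1).
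2. **Undecidability.** No algorithm decides whether two acyclic mixed graphs are equivalent in every dimension (Theorem 2). This rules out any dimension-free analogue of the two classical criteria, without any complexity assumption.
3. **The scalar case.** For scalar variables, equivalence is $\forall\exists\mathbb R$-complete (Theorem 3). This holds already for the canonical models of Yang et al. (2024), once their noise is Gaussian.

The main obstacle is that a diagram cannot fix a coefficient or force two coefficients to be equal. Every edge carries its own free parameter. We therefore tie parameters together only up to offsets that can be read from the covariance matrix, and then cancel these offsets exactly.

Several ingredients come from other fields. We write polynomials as Schur complements, in the manner of Valiant (1979). We hide intermediate values by triangular multipliers, following Ishai and Kushilevitz (2002). The cancellation of offsets adapts the masked multiplication of Beaver (1991). Undecidability ultimately comes from $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), used through traces as in Goldbring and Hart (2024). Theorem 1 is in the spirit of Mnëv (1988). Universality and undecidability phenomena are also known for arbitrary lists of conditional independence statements (Boege, 2022; Li, 2023). Such lists can impose equations directly, which a freely parametrized diagram cannot.

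Section 2 defines the models and Section 3 states the theorems. Section 4 describes the construction, Section 5 draws the consequences for graphical criteria, and Section 6 concludes. The main proofs are in Appendix A.

## 2. Model Description

**Notations.** We write $\mathbb M=\mathbb R^{d\times d}$. Entries of block matrices lie in $\mathbb M$. For a partitioned matrix $X$ with $X_{11}$ invertible, the Schur complement is $\operatorname{Sch}(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$. A bar denotes Euclidean closure.

**Definition 1 (Diagrams).** A *mixed diagram* has directed edges, which form no directed cycle, and bidirected edges. A pair of vertices may carry an edge of each kind. All vertices are observed.

A *latent diagram* is a DAG whose vertices are declared observed or unobserved. It is *canonical* if every unobserved vertex is a root with at least two children.

**Definition 2 (Model in dimension $d$).** To each vertex $v$ we attach an $\mathbb R^d$-valued variable
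$$V_v=\sum_{u\to v}\Lambda_{vu}V_u+\varepsilon_v ,$$
where the coefficients $\Lambda_{vu}\in\mathbb M$ are arbitrary. The noise vector $\varepsilon$ is centered Gaussian with a positive definite covariance matrix $\Theta$. For $u\ne v$ we require $\Theta_{uv}=0$ unless $u\leftrightarrow v$. The *model* $\mathcal M_d(G)$ is the set of resulting covariance matrices of the observed variables.

For $d=1$, canonical latent diagrams give the canonical models of Yang et al. (2024), with Gaussian noise and no measurement error. Larger $d$ describes causal relations among groups of measurements (Entner and Hoyer, 2012). The two kinds of diagram are not interchangeable in general (Fox et al., 2015), so we treat both.

**Definition 3 (Equivalence).** Two diagrams with the same observed vertices are *$d$-equivalent* if $\overline{\mathcal M_d(G_1)}=\overline{\mathcal M_d(G_2)}$. They are *equivalent in every dimension* if this holds for all $d\geq1$. A diagram is *$d$-saturated* if it is $d$-equivalent to a complete DAG.

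Taking closures, as in Améndola et al. (2020) and van Ommen (2024), discards differences that no finite sample can detect.

**Example 1.** Consider the instrumental variable diagram $1\to2\to3$ with $2\leftrightarrow3$. It generates every positive definite $\Sigma$ with $\Sigma_{21}$ invertible, by taking $\Lambda_{32}=\Sigma_{31}\Sigma_{21}^{-1}$. It is therefore $d$-saturated for every $d$, although it misses the matrices with $\Sigma_{21}=0\neq\Sigma_{31}$.

**Problem description.** Which sets occur as models, and can equivalence be decided from the diagrams?

## 3. Equivalence Analysis

### 3.1. Universality

A *matrix polynomial* is a signed sum of words in noncommuting letters $x_1,\dots,x_m$ and $x_1^\top,\dots,x_m^\top$. The empty word is the identity. Its size is the length of this expression, so integer coefficients are counted in unary. A list $f$ of $n$ matrix polynomials defines a map $\mathbb M^m\to\mathbb M^n$ for every $d$. We put
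$$\operatorname{Im}_d(f)=\{g^{-1}f(x)g:\ x\in\mathbb M^m,\ g\in\mathbb M\text{ invertible}\},$$
where $g$ conjugates all $n$ components. If $d=1$, or if no transposes occur, this is the ordinary image of $f$.

**Definition 4 (Chart and copy).** Let $D$ be a Euclidean space or a cone of positive definite matrices. A *chart* from $D$ to $\mathbb R^N$ is a pair $(U,\pi)$ with two properties.

1. $U$ is the part of $D$ on which some nonzero polynomial does not vanish.
2. $\pi$ is the first component of a bijection $U\to\mathbb R^N\times U'$, where $U'$ is a nonempty open subset of a Euclidean space. The bijection and its inverse are rational, with denominators that do not vanish on their domains.

A set $A\subseteq D$ is a *copy* of $B\subseteq\mathbb R^N$ through this chart if $A\cap U=\pi^{-1}(B)$.

Thus, away from a hypersurface, a copy of $B$ is the product of $B$ with unconstrained coordinates. Charts compose, so a copy of a copy of $B$ is a copy of $B$.

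**Proposition 1.** *Let $\mathcal M_d(G_1)$ and $\mathcal M_d(G_2)$ be copies of nonempty sets $B_1$ and $B_2$ through the same chart.*

*(a) $\overline{\mathcal M_d(G_1)}\subseteq\overline{\mathcal M_d(G_2)}$ if and only if $\overline{B_1}\subseteq\overline{B_2}$.*

*(b) $G_1$ is $d$-saturated if and only if $B_1$ is dense.*

*(c) If $B_1$ and $B_2$ satisfy the same polynomial equations, so do the two models.*

**Theorem 1 (Universality).** *Let $f_1,f_2$ be lists of $n$ matrix polynomials. One can construct in polynomial time two mixed diagrams $G_1,G_2$ on the same vertices with the following property. For every $d\ge1$ there is one chart through which $\mathcal M_d(G_i)$ is a copy of $\operatorname{Im}_d(f_i)$ for both $i=1,2$. The diagrams differ only in the position of one bidirected edge.*

*If $f_1$ and $f_2$ contain no transposes, the same holds with canonical latent diagrams that differ only in the position of one directed edge.*

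**Example 2.** Let $d=1$ and let $p$ be an integer polynomial. The maps $(x,\,p(x)+s^2)$ and $(x,\,s^2)$ give diagrams whose closed models satisfy the inclusion in Proposition 1(a) exactly when $p$ is nonnegative. Likewise, summing $r$ rank-one tensors gives a diagram whose model is a copy of the set of real tensors of rank at most $r$.

### 3.2. Equivalence in Every Dimension

**Theorem 2 (Undecidability).** *From a Turing machine one can compute two mixed diagrams that are equivalent in every dimension if and only if the machine does not halt. The diagrams differ only in the position of one bidirected edge. In every dimension, their models satisfy the same polynomial equations.*

*Consequently, equivalence of mixed diagrams in every dimension is undecidable. More precisely, it is $\Pi^0_1$-complete.*

### 3.3. Equivalence for Scalar Variables

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,\varphi(x,y)$ over the reals, with $\varphi$ quantifier-free. It contains $\Pi_2^p$, hence NP and coNP, and it is contained in PSPACE.

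**Theorem 3.** *Deciding $1$-equivalence and deciding $1$-saturation are both $\forall\exists\mathbb R$-complete. This holds for mixed diagrams and for canonical latent diagrams.*

Thus deciding whether a single diagram has any testable implication is already as hard as the full equivalence problem.

## 4. Construction

Fix $f_1$ and $f_2$. After adding unused arguments, both have the same number $m$ of arguments. These arguments will be stored in the following matrix.

**Definition 5 (Core).** A *core* is a block matrix $y$ with rows $0,\dots,m+1$ and columns $0,\dots,m+1,1',2'$. Its square part is denoted $Y$. The last two columns vanish except for the *selectors* $s_1=y_{01'}$ and $s_2=y_{02'}$. There are two types of core.

- In a *free* core, $Y$ is arbitrary.
- In a *symmetric* core, $Y_{ab}=g_aS_{ab}g'_b$. Here $S$ is a symmetric positive definite block matrix and $g_a,g'_b\in\mathbb M$ are arbitrary.

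We write $\mathcal Y_i$ for the set of cores of the chosen type in which $s_i$ is arbitrary and the other selector is zero.

We use symmetric cores for mixed diagrams. We use free cores for latent diagrams, and in that case $f_1,f_2$ contain no transposes. For either type, $\mathcal Y_i$ is preserved when a row is multiplied on the left, or a column on the right, by an element of $\mathbb M$.

**Definition 6 (Network).** A *network* is a DAG with edge weights in $\mathbb M$. It contains one vertex for each row of the core and one for each column. For each position $(a,b)$ of $Y$ or of a selector, it has an edge $b\to a$ of weight $y_{ab}$. The core ranges over $\mathcal Y_i$, and all other weights vary freely and independently.

The *path sum* from one vertex to another is the sum, over directed paths, of the product of the weights, with the first edge rightmost.

The construction has four steps. In each, the constructed object does not depend on $d$, the conclusion holds for every $d$, and the chart does not depend on $i$.

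### 4.1. From Polynomials to Networks

The first step lowers the degree to three.

**Proposition 2.** *There is a map $\Phi(z,y,w)$ whose components are integer combinations of products $z_jy_{ab}w_k$, with the following property. Its set of values $\Phi_i$, for $y\in\mathcal Y_i$ and arbitrary $z_j,w_k\in\mathbb M$, is a copy of $\operatorname{Im}_d(f_i)$.*

The map $\Phi$ reuses its variables in arbitrary patterns. The second step replaces them by the independent weights of a network.

**Proposition 3.** *There is a network with disjoint sets of row vertices and column vertices, and no directed path from a row vertex to a column vertex, with the following property. Let $N_{ab}$ be the path sum from column vertex $b$ to row vertex $a$. For some list $\psi$ of integer combinations of the $N_{ab}$, the set of values $\Psi_i$ of $\psi$ is a copy of $\Phi_i$.*

The third step exposes these combinations and conceals everything else.

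**Proposition 4.** *There is a network with designated sources (inputs) and sinks (outputs), none of them a core vertex, with the following property. The set $\mathcal T_i$ of matrices of path sums from inputs to outputs is a copy of $\Psi_i$.*

### 4.2. From Networks to Diagrams

**Proposition 5.** *There are diagrams $G_1,G_2$ such that $\mathcal M_d(G_i)$ is a copy of $\mathcal T_i$. They are mixed if the core is symmetric, and canonical latent if it is free. They differ only in the edge that represents the nonzero selector.*

Composing the four charts proves Theorem 1.

**Computational complexity.** The first step multiplies block matrices whose numbers of rows and columns are linear in the input size. The second adds a bounded number of vertices and combinations for each product $z_jy_{ab}w_k$. The third adds a bounded number of vertices for each signed term of $\psi$. The fourth multiplies the number of vertices by at most a constant. The total running time is therefore polynomial.

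## 5. Application to Graphical Criteria

Known descriptions of equivalence take one of two forms. Either they give transformations that connect equivalent diagrams, or they give a feature, such as a separation or a rank, that distinguishes inequivalent ones.

**Corollary 1.**

*(a) Take any recursively enumerable family of transformations of mixed diagrams, each preserving equivalence in every dimension. Then some two diagrams are equivalent in every dimension but are not connected by these transformations.*

*(b) For mixed diagrams that are not equivalent in every dimension, no computable function of the number of vertices bounds the smallest dimension that distinguishes them.*

*(c) Unless $\mathrm{NP}=\mathrm{coNP}$, neither $1$-equivalence nor its failure has certificates of polynomial size that can be checked in polynomial time. This holds for mixed diagrams and for canonical latent diagrams.*

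*Proof.* The pairs connected by the transformations in (a) form a recursively enumerable set. By Theorem 2, the equivalent pairs do not. Equivalence in a given dimension is decidable (Appendix A.6), so a bound as in (b) would contradict Theorem 2. Certificates as in (c) would place $\Pi_2^p$ inside NP or inside coNP, by Theorem 3. ∎

Part (c) shows that the separability assumption of Yang et al. (2024) does more than simplify the analysis. Without it, short graphical certificates are unavailable even for root confounders and no measurement error, unless $\mathrm{NP}=\mathrm{coNP}$.

## 6. Conclusion

Linear Gaussian models with unobserved confounding are as expressive as arbitrary polynomial maps. Their equivalence problem is $\forall\exists\mathbb R$-complete for scalar variables. For mixed diagrams, it becomes undecidable when the answer must hold in every dimension. A tractable description of equivalence must therefore restrict the diagrams, use a coarser relation, or draw on information beyond second moments.

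The results have definite limits. They concern closures of models. Our mixed diagrams contain bows, so the bow-free case is not affected. Theorem 2 gives all variables a common dimension, and it uses correlated errors to produce transposes. We have not proved it for latent diagrams with independent errors, or for variables whose dimensions vary independently.

## Appendix A. Proofs

We repeatedly use the following identity. Suppose
$$X=\begin{pmatrix}Z_{11}&0\\Z_{21}&z\end{pmatrix}L\begin{pmatrix}W_{11}&W_{12}\\0&w\end{pmatrix},$$
where the upper left blocks are square and $X_{11}$ is invertible. Then $L_{11}$ is invertible and
$$\operatorname{Sch}(X)=z\operatorname{Sch}(L)\,w.\tag{A.1}$$
Indeed, $X_{11}=Z_{11}L_{11}W_{11}$. Block elimination then reduces to the case $L=\operatorname{diag}(L_{11},\operatorname{Sch}L)$, where the identity follows by multiplying out.

We also use that $X\mapsto(\operatorname{Sch}X;\,X_{11},X_{12},X_{21})$ defines a chart on $\{\det X_{11}\neq0\}$.

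### A.1. Proof of Proposition 1

Each model is the image of a connected open parameter set under a polynomial map. Since $B_i$ is nonempty, the model meets $U$. The polynomial defining $U$ therefore pulls back to a nonzero polynomial in the parameters. It follows that $\mathcal M_d(G_i)\cap U$ is dense in $\mathcal M_d(G_i)$.

The chart is a homeomorphism onto a product, so
$$\overline{\mathcal M_d(G_i)}\cap U=\pi^{-1}(\overline{B_i}),$$
and this set is dense in $\overline{\mathcal M_d(G_i)}$. Since $\pi$ is surjective and $U$ is dense, (a) and (b) follow.

For (c), write a polynomial in $\Sigma$ in the coordinates $(b,u')\in\mathbb R^N\times U'$ and clear denominators. Call the result $P(b,u')$. The original polynomial vanishes on $\mathcal M_d(G_i)$ exactly when $P$ vanishes on $B_i\times U'$. As $U'$ is open, this means that every coefficient of $P$ with respect to $u'$ vanishes on $B_i$. ∎

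### A.2. Proof of Proposition 2

**Reading the arguments from the core.** Call the entries $Y_{a0}$ and $Y_{0b}$ *pivots*, and put $t=Y_{00}$. When all pivots are invertible, define
$$C_{ab}=Y_{00}Y_{a0}^{-1}Y_{ab}Y_{0b}^{-1}.$$
Let $f_i(C)$ be the result of substituting $C_{j,m+1}$ for $x_j$ and $C_{m+1,j}$ for $x_j^\top$.

We claim that $f_i(C)\in\operatorname{Im}_d(f_i)$. For a free core this is immediate, since no transposes occur. For a symmetric core, invertibility of the pivots makes all $g_a$, $g'_b$ and $S_{a0}$ invertible. With $h=g_0S_{00}^{1/2}$ we get
$$C_{ab}=h\tilde S_{ab}h^{-1},\qquad \tilde S_{ab}=S_{00}^{1/2}S_{a0}^{-1}S_{ab}S_{0b}^{-1}S_{00}^{1/2}.$$
Since $\tilde S_{ba}=\tilde S_{ab}^\top$, the claim follows.

Conversely, every $x\in\mathbb M^m$ has a core with $t=I$ and $f_i(C)=f_i(x)$. Take all pivots equal to $I$, and put $Y_{j,m+1}=x_j$ and $Y_{m+1,j}=x_j^\top$. Set the other off-diagonal entries to zero, and put $Y_{aa}=\lambda I$ for $a\geq1$. For large $\lambda$ this matrix is positive definite, so it is allowed in both types of core.

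**Linearization.** Let $f_{i,l}$ be the $l$th component of $f_i$, and put $f_{i,0}=I$. Define
$$F_l(y)=\sum_{i=1,2}s_i\,t^{-1}f_{i,l}(C)\,t,\qquad l=0,\dots,n.$$
Each $F_l$ is a signed sum of products $e_0p_1^{-1}e_1\cdots p_r^{-1}e_r$ with $r\geq1$, where the $e_j$ are core entries and the $p_j$ are pivots.

Such a product is a Schur complement. Let $L_{11}$ have diagonal $p_1,\dots,p_r$ and superdiagonal $-e_1,\dots,-e_{r-1}$. Let $L_{21}=(-e_0,0,\dots,0)$, let $L_{12}$ be the column with entries $0,\dots,0,e_r$, and let $L_{22}=0$. For a signed sum, place the blocks $L_{11}$ along a diagonal and concatenate the borders, putting the signs into $L_{21}$. Finally, append every pivot to $L_{11}$ as an isolated diagonal entry.

This gives matrices $L^l(y)$ whose entries are zero or signed core entries. The block $L^l_{11}$ is invertible exactly when all pivots are, and then $\operatorname{Sch}(L^l)=F_l$.

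**Hiding the intermediate values.** Let $\Phi=(X^0,\dots,X^n)$, where
$$X^l=\begin{pmatrix}Z^l_{11}&0\\Z^l_{21}&z_0\end{pmatrix}L^l(y)\begin{pmatrix}W^l_{11}&W^l_{12}\\0&w_0\end{pmatrix}.$$
The variables $z_0$ and $w_0$ are shared by all $l$. The entries of the other displayed nonzero blocks are distinct variables. Each entry of $X^l$ has the required form.

Let $U$ be the set where all $X^l_{11}$ and $\operatorname{Sch}(X^0)$ are invertible, and put
$$\pi=\big(\operatorname{Sch}(X^0)^{-1}\operatorname{Sch}(X^l)\big)_{l=1}^n.$$
This is a chart. Its remaining coordinates are $\operatorname{Sch}(X^0)$ and all $X^l_{11},X^l_{12},X^l_{21}$.

Suppose $y\in\mathcal Y_i$ and the value of $\Phi$ lies in $U$. By (A.1), the pivots are invertible and $\operatorname{Sch}(X^0)=z_0s_iw_0$. Hence
$$\pi=(tw_0)^{-1}f_i(C)\,(tw_0)\in\operatorname{Im}_d(f_i).$$

Conversely, take a point $(X^l)$ of $U$ with $\pi=g^{-1}f_i(x)g$. Use the core constructed above for $x$, with $s_i=I$. Put $w_0=g$ and $z_0=\operatorname{Sch}(X^0)g^{-1}$. For each $l$, put $W^l_{11}=I$ and $Z^l_{11}=X^l_{11}(L^l_{11})^{-1}$. Then solve
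$$X^l_{12}=Z^l_{11}(L^l_{11}W^l_{12}+L^l_{12}w_0),\qquad X^l_{21}=Z^l_{21}L^l_{11}+z_0L^l_{21}$$
for $W^l_{12}$ and $Z^l_{21}$. Three blocks of each $X^l$ are now reproduced. By (A.1) its Schur complement is reproduced too, and so is the fourth block. ∎

### A.3. Proof of Proposition 3

**The network.** Begin with the row and column vertices of the core, and add the following vertices:

- a *border column*, with an edge of weight $u_a$ to each core row $a$;
- a *border row*, with an edge of weight $v_b$ from each core column $b$;
- for each variable $z_j$ and core row $a$, a row vertex with a single edge from $a$, of weight $z_{ja}$;
- for each variable $w_k$ and core column $b$, a column vertex with a single edge to $b$, of weight $w_{bk}$.

The entries of $N$ include
$$y_{ab},\quad z_{ja}y_{ab},\quad y_{ab}w_{bk},\quad z_{ja}y_{ab}w_{bk},\quad u_a,\quad z_{ja}u_a,\quad v_b,\quad v_bw_{bk}.$$
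Call an integer combination of entries of $N$ a *form*. Put into the list $\psi$ all $u_a$ and $v_b$, together with the offsets
$$A_{ja}=z_{ja}u_a-z_{j0}u_0\quad(a\ne0),\qquad B_{bk}=v_bw_{bk}-v_0w_{0k}\quad(b\neq0).$$
Set $A_{j0}=B_{0k}=0$.

When all $u_a$ and $v_b$ are invertible, define
$$z_j=z_{j0}u_0,\qquad w_k=v_0w_{0k},\qquad \hat y_{ab}=u_a^{-1}y_{ab}v_b^{-1}.$$
Then $\hat y\in\mathcal Y_i$, and
$$z_j\hat y_{ab}w_k=(z_{ja}-A_{ja}u_a^{-1})\;y_{ab}\;(w_{bk}-v_b^{-1}B_{bk}).\tag{A.2}$$

**Cancelling the offsets.** Call an expression *known* if it is a noncommutative polynomial in the forms listed so far and in the $u_a^{-1}$ and $v_b^{-1}$. Let $\ell$ be any form. We use two operations.

*Left multiplication.* Add a column vertex with a single edge, of new weight $h$, to the border column. Append $c=u_ah-\ell$ to $\psi$. Then
$$A_{ja}u_a^{-1}\ell=A_{ja}h-A_{ja}u_a^{-1}c.$$
The first term equals $z_{ja}u_ah-z_{j0}u_0h$, which is a form. The second term is known.

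*Right multiplication.* Add a row vertex with a single edge, of new weight $h$, from the border row. Append $c=hv_b-\ell$ to $\psi$. Then
$$\ell\,v_b^{-1}B_{bk}=hB_{bk}-c\,v_b^{-1}B_{bk},$$
which is again a form plus a known expression.

Neither operation changes an existing entry of $N$. Apply right multiplication to $z_{ja}y_{ab}$ and to $y_{ab}$. Then apply left multiplication to the form obtained for $y_{ab}(w_{bk}-v_b^{-1}B_{bk})$. This writes (A.2) as a form plus a known expression.

Doing so for every product in $\Phi$ gives
$$\Phi(z,\hat y,w)=\boldsymbol\ell+\kappa(u,v,A,B,c),$$
where $\boldsymbol\ell$ is a list of forms and $\kappa$ is a list of known expressions. Append $\boldsymbol\ell$ to $\psi$.

**The chart.** On the space of lists $(u,v,A,B,c,\boldsymbol\ell)$, let $U$ be the set where all $u_a$ and $v_b$ are invertible. Put $\pi=\boldsymbol\ell+\kappa$. This is a chart with remaining coordinates $(u,v,A,B,c)$. We have shown that $\Psi_i\cap U\subseteq\pi^{-1}(\Phi_i)$.

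Conversely, take a point of $U$ with $\pi=\Phi(z,\hat y,w)$ and $\hat y\in\mathcal Y_i$. Use the given $u$ and $v$ as weights, and set
$$y_{ab}=u_a\hat y_{ab}v_b,\qquad z_{ja}=(z_j+A_{ja})u_a^{-1},\qquad w_{bk}=v_b^{-1}(w_k+B_{bk}).$$
Determine the weights $h$, in their order of creation, from the given values of the forms $c$. This is possible because each $\ell$ involves only earlier weights. These weights reproduce $u,v,A,B,c$ and $\pi$, and hence also $\boldsymbol\ell$. ∎

### A.4. Proof of Proposition 4

**Rescaling.** Take an invertible $g$ and any vertex. Multiply the weights entering the vertex by $g$ on the left, and the weights leaving it by $g^{-1}$ on the right. The core stays in $\mathcal Y_i$, and only path sums that start or end at this vertex change. Hence the set of values of $N$ is invariant under invertible left scalings of rows and right scalings of columns.

**Writing a form as a cycle.** Add an isolated row vertex and an isolated column vertex, both denoted $\varnothing$. Their entries in $N$ are zero.

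Write each form in $\psi$ as a nonempty sum of terms $\pm N_{ab}$. Replace $+N_{ab}$ by the two pairs $(\varnothing,\varnothing),(a,b)$. Replace $-N_{ab}$ by the two pairs $(\varnothing,b),(a,\varnothing)$. Concatenate these into a cyclic sequence of pairs $(a_s,b_s)$, and let $s^+$ be the successor of $s$. Every replacement starts with row $\varnothing$, so the form equals
$$\sum_s\big(N_{a_sb_s}-N_{a_{s^+}b_s}\big).\tag{A.3}$$
Use disjoint index sets for different forms.

**The network.** Add a vertex $\sigma$ with an edge to every row vertex, and a vertex $\tau$ with an edge from every column vertex. There is no path from $\sigma$ to $\tau$.

Let $\mu_a$ be the path sum from $\sigma$ to $a$, and let $\nu_b$ be the path sum from $b$ to $\tau$. For fixed old weights, these depend on the new weights through unit triangular linear systems. They can therefore be given arbitrary values.

Now add the inputs and outputs:

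- for each $s$, an output with edges from $a_s$ and $\tau$, of weights $\alpha_s$ and $\rho_s$;
- for each $s$, an input with edges to $b_s$ and $\sigma$, of weights $\beta_s$ and $\gamma_s$;
- an output $\star$ with an edge from $\tau$, of weight $\alpha_\star$;
- an input $\star$ with an edge to $\sigma$, of weight $\beta_\star$.

Let $M$ be the matrix of path sums, with rows indexed by outputs. Call $(s,s)$ and $(s^+,s)$ the *cycle positions*, and $(s,\star)$ and $(\star,s)$ the *reference positions*. At every other position, add a direct edge from the input to the output. That entry of $M$ is then free.

The remaining entries are
$$M_{s\star}=\alpha_s\mu_{a_s}\beta_\star,\qquad M_{\star s}=\alpha_\star\nu_{b_s}\beta_s,$$
and, at a cycle position $(r,s)$,
$$M_{rs}=\alpha_rN_{a_rb_s}\beta_s+\rho_r\nu_{b_s}\beta_s+\alpha_r\mu_{a_r}\gamma_s .$$

**The chart.** Let $U$ be the set where all reference entries are invertible, and put $\tilde M_{rs}=M_{r\star}^{-1}M_{rs}M_{\star s}^{-1}$. Let $\pi(M)$ be the list of the sums $\sum_s(\tilde M_{ss}-\tilde M_{s^+s})$, one for each cycle. This is a chart. The remaining coordinates are the entries outside the cycle positions and all but one $\tilde M_{rs}$ in each cycle.

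If $M\in\mathcal T_i\cap U$, then at every cycle position
$$\tilde M_{rs}=(\mu_{a_r}\beta_\star)^{-1}N_{a_rb_s}(\alpha_\star\nu_{b_s})^{-1}+M_{r\star}^{-1}\rho_r\alpha_\star^{-1}+\beta_\star^{-1}\gamma_sM_{\star s}^{-1}.$$
The second term depends only on $r$ and the third only on $s$, so both cancel around each cycle. By rescaling, the first terms are entries of another value of $N$. Thus (A.3) gives $\pi(M)\in\Psi_i$.

Conversely, let $M\in U$ with $\pi(M)=\psi(N)$ for some value of $N$. Set all $\mu_a,\nu_b,\alpha_\star,\beta_\star$ to $I$, and put $\alpha_s=M_{s\star}$ and $\beta_s=M_{\star s}$. The differences $\tilde M_{rs}-N_{a_rb_s}$ have alternating sum zero around each cycle. Solving successively along the cycle, we can therefore write them as $\tilde\rho_r+\tilde\gamma_s$. Put $\rho_r=\alpha_r\tilde\rho_r$ and $\gamma_s=\tilde\gamma_s\beta_s$. This reproduces the reference and cycle entries of $M$, and the direct edges supply the rest. ∎

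### A.5. Proof of Proposition 5

For the $i$th diagram, delete from the network the edge of the selector that is zero in $\mathcal Y_i$. Let $\mathcal I$, $\mathcal O$ and $\mathcal K$ be the inputs, the outputs and the remaining vertices. Put $k=|\mathcal K|$, and order $\mathcal K$ topologically, in the same way for both $i$.

Let $\mathcal P$ be the set of block matrices $\Omega$, with rows $\mathcal K\cup\mathcal O$ and columns $\mathcal K\cup\mathcal I$, of the following shape. The entry $\Omega_{vu}$ is the weight of $u\to v$ if that edge exists. The entries $\Omega_{vv}$ with $v\in\mathcal K$ are arbitrary. All other entries vanish. The $\mathcal K\times\mathcal K$ part $\Omega_{11}$ is block lower triangular.

If all $\Omega_{vv}=-I$, a finite geometric series shows that $\operatorname{Sch}(\Omega)$ is the matrix of path sums. Multiplying the rows in $\mathcal K$ by invertible matrices preserves both $\mathcal P$ and the Schur complement. Therefore
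$$\mathcal T_i=\{\operatorname{Sch}(\Omega):\ \Omega\in\mathcal P,\ \Omega_{11}\text{ invertible}\}.\tag{A.4}$$
Moreover, each element of $\mathcal T_i$ is attained with any prescribed invertible entries $\Omega_{vv}$.

#### A.5.1. Mixed diagrams

The vertices form three disjoint groups. The group $L$ is indexed by $\mathcal K\cup\mathcal I$ and the group $R$ by $\mathcal K\cup\mathcal O$, each with $\mathcal K$ listed first. The group $Q$ is indexed by $0,\dots,m+1$.

The directed edges are:

- a complete DAG on $Q$, and all edges from $Q$ to $L\cup R$;
- within each of $L$ and $R$, an edge from every vertex indexed by $\mathcal K$ to every later vertex.

The bidirected edges are:

- all pairs within each group;
- $R_v\leftrightarrow L_v$ for $v\in\mathcal K$, and $R_v\leftrightarrow L_u$ for every network edge $u\to v$ outside the block $Y$;
- an edge from $Q_a$ to the vertex of $R$ indexed by core row $a$, and an edge from $Q_a$ to the vertex of $L$ indexed by core column $a$.

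Let $\mathcal G$ denote the group of block unit lower triangular matrices, of the appropriate size, whose off-diagonal entries lie in the first $k$ columns. The matrices $E_L=(I-\Lambda_{LL})^{-1}$ and $E_R=(I-\Lambda_{RR})^{-1}$ range over $\mathcal G$.

**The chart.** Put $X=\operatorname{Cov}(V_R,V_L\mid V_Q)$. A positive definite $\Sigma$ is parametrized, rationally and bijectively, by five independent pieces:

- the arbitrary matrix $X$;
- the arbitrary matrix of regression coefficients of $(V_L,V_R)$ on $V_Q$;
- the positive definite matrices $\operatorname{Cov}(V_Q)$, $\operatorname{Cov}(V_L\mid V_Q)$ and $\operatorname{Cov}(V_R\mid V_L,V_Q)$.

Let $U$ be the set where the leading $j\times j$ block submatrix of $X$ is invertible for $j=1,\dots,k$. Then $\pi=\operatorname{Sch}(X)$ is a chart.

**The model is contained in the copy.** For any parameters,
$$X=E_R\,\big(\Theta_{RL}-\Theta_{RQ}\Theta_{QQ}^{-1}\Theta_{QL}\big)\,E_L^\top .$$
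The second term in the parentheses is supported on the block $Y$. There it has the form $g_aS_{ab}g'_b$ with $S=\Theta_{QQ}^{-1}$. Hence the matrix in parentheses lies in $\mathcal P$. On $U$, equations (A.1) and (A.4) give $\pi\in\mathcal T_i$.

**The copy is contained in the model.** Let $V$ be centered Gaussian with covariance $\Sigma\in U$, where $\operatorname{Sch}(X)\in\mathcal T_i$. Block elimination gives
$$X=E\operatorname{diag}(D_1,\dots,D_k,\operatorname{Sch}X)E'^\top$$
with $E,E'\in\mathcal G$ and all $D_j$ invertible. Choose $\Omega\in\mathcal P$ with diagonal entries $D_j$ and the same Schur complement. Block elimination reduces $\Omega$ to the same middle factor. Hence $X=E_R\Omega E_L^\top$ for some $E_R,E_L\in\mathcal G$.

Write the block $Y$ of $\Omega$ as $(g_aS_{ab}g'_b)$. Let $C_1$ and $C_2$ be the lower triangular Cholesky factors of $\Sigma_{QQ}$ and $S^{-1}$. Factor $C_1C_2^{-1}=E_QJ$, with $E_Q$ block unit lower triangular and $J=\operatorname{diag}(J_a)$. Then $\varepsilon_Q=E_Q^{-1}V_Q$ has covariance $\Theta_{QQ}=JS^{-1}J^\top$.

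Define $\Theta_{RQ}$ and $\Theta_{QL}$ to have the entries $-g_aJ_a^\top$ and $J_bg'_b$, respectively, on their bidirected edges, and zero elsewhere. Then $-\Theta_{RQ}\Theta_{QQ}^{-1}\Theta_{QL}$ agrees with $\Omega$ on the block $Y$ and vanishes elsewhere.

Put
$$\varepsilon_R=E_R^{-1}\big(V_R-\mathbb E[V_R\mid V_Q]\big)+\Theta_{RQ}\Theta_{QQ}^{-1}\varepsilon_Q,$$
and define $\varepsilon_L$ in the same way, with $\Theta_{LQ}=\Theta_{QL}^\top$. Then $\varepsilon=(I-\Lambda)V$ for a matrix $\Lambda$ supported on the directed edges. In particular, $\varepsilon$ has a positive definite covariance matrix.

The covariances of $\varepsilon_R$ and $\varepsilon_L$ with $\varepsilon_Q$ are $\Theta_{RQ}$ and $\Theta_{LQ}$. Finally,
$$\operatorname{Cov}(\varepsilon_R,\varepsilon_L)=\Omega+\Theta_{RQ}\Theta_{QQ}^{-1}\Theta_{QL},$$
which is $\Omega$ with the block $Y$ set to zero. All required zeros hold, so $\Sigma\in\mathcal M_d(G_i)$.

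#### A.5.2. Canonical latent diagrams

Here we use the same letter for a group of vertices and for its random vector. The observed variables are $T=(A,L,C)$ and $R=(R_{\mathcal K},R_{\mathcal O})$. The groups $A$ and $C$ have $k$ variables each, and $L$ is indexed by $\mathcal I$. The unobserved roots are a group $H$ indexed by $\mathcal K$ and a group $H'$ of the same size as $R$.

The edges are:

- a complete DAG on $T$;
- all edges from $H$ to $T$, from $C$ to $R$, from $H'$ to $R$, and from $R_{\mathcal K}$ to $R_{\mathcal O}$;
- the edges from $(H,L)$ to $R$ at the positions allowed in $\mathcal P$.

This diagram is canonical. The structural equation of $R$ is
$$(I-\Gamma)R=\Omega\begin{pmatrix}H\\L\end{pmatrix}+\Delta C+\eta,\qquad \Gamma=\begin{pmatrix}0&0\\\Gamma_0&0\end{pmatrix},$$
with $\Omega\in\mathcal P$ and with $\Gamma_0,\Delta$ arbitrary. The term $\eta$ collects the contribution of $H'$ and the noise of $R$. It is independent of $(H,T)$. Its covariance can be any positive definite matrix, since every such matrix has the form $FF^\top+\delta I$ with $F$ square and $\delta>0$.

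**The chart.** Parametrize $\Sigma$ by $\operatorname{Cov}(T)$, the regression coefficients of $R$ on $T$, and $\operatorname{Cov}(R\mid T)$. Let $B$ be the part of the coefficient matrix belonging to $(A,L)$. Then $\pi=\operatorname{Sch}(B)$ is a chart on $U=\{\det B_{11}\ne0\}$.

**The model is contained in the copy.** Write $\mathbb E[H\mid T]=P_AA+P_LL+P_CC$. Then
$$B=\begin{pmatrix}I&0\\\Gamma_0&I\end{pmatrix}\Omega\begin{pmatrix}P_A&P_L\\0&I\end{pmatrix}.\tag{A.5}$$
On $U$, equations (A.1) and (A.4) give $\pi\in\mathcal T_i$.

**The copy is contained in the model.** Let $\Sigma\in U$ satisfy $\operatorname{Sch}(B)=\operatorname{Sch}(\Omega)$ for some $\Omega\in\mathcal P$. Then (A.5) holds with
$$P_A=\Omega_{11}^{-1}B_{11},\qquad P_L=\Omega_{11}^{-1}(B_{12}-\Omega_{12}),\qquad \Gamma_0=B_{21}B_{11}^{-1}-\Omega_{21}\Omega_{11}^{-1}.$$

We use $P_C$ to make the components of $H$ independent. Let $T$ have covariance $\Sigma_{TT}$. Write $P_AA+P_LL=\Pi C+\zeta$ with $\zeta$ independent of $C$. Choose $\lambda$ larger than every eigenvalue of $\operatorname{Cov}(\zeta)$, and put
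$$P_C=-\Pi+(\lambda I-\operatorname{Cov}\zeta)^{1/2}\,\Sigma_{CC}^{-1/2}.$$

Define $H=P_AA+P_LL+P_CC+\delta\xi$, where $\delta>0$ and $\xi$ is an independent standard Gaussian vector. Then $\operatorname{Cov}(H)=(\lambda+\delta^2)I$, and $(H,T)$ is nondegenerate. Regressing each variable of $T$ on $H$ and on its predecessors realizes this joint law in the diagram.

Choose $\Delta$ to match the coefficients of $C$ in the regression of $R$ on $T$. Let $\Omega_{\cdot1}$ consist of the columns of $\Omega$ indexed by $\mathcal K$. It remains to arrange that
$$\operatorname{Cov}(\eta)=(I-\Gamma)\operatorname{Cov}(R\mid T)(I-\Gamma)^\top-\delta^2\,\Omega_{\cdot1}\Omega_{\cdot1}^\top .$$
The right side is positive definite for small $\delta$. Hence $\Sigma\in\mathcal M_d(G_i)$. ∎

### A.6. Proof of Theorem 2

#### A.6.1. Equivalence in a given dimension

The parameters and the full covariance matrix are related by $(I-\Lambda)\Sigma(I-\Lambda)^\top=\Theta$. Positive definiteness of $\Theta$ is expressed by a triangular factor with positive diagonal.

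Inclusion of closures says that, for all parameters of one diagram and all $\epsilon>0$, the other diagram has parameters whose observed covariance lies within $\epsilon$. This is a $\forall\exists$ sentence over the reals, of size polynomial in $d$ and the diagrams. By Tarski's theorem, $d$-equivalence is decidable, uniformly in $d$. Equivalence in every dimension therefore lies in $\Pi_1^0$.

#### A.6.2. Matrix inequalities that encode halting

We use two known results. The first is that every real square matrix of trace zero is a commutator of real matrices (Albert and Muckenhoupt, 1957).

For the second, a *projective measurement* is a list of orthogonal projections that sum to the identity.

**Fact** (Ji et al., 2020). *From a Turing machine one can compute a finite set $\mathcal Q$, an integer $k$, and nonnegative rationals $c_{qq'ab}$ with the following property. For projective measurements $(P^q_a)_{a=1}^k$ on $\mathbb C^d$, indexed by $q\in\mathcal Q$, define*
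$$\operatorname{val}(P)=\frac1d\sum_{q,q',a,b}c_{qq'ab}\operatorname{tr}\big(P^q_aP^{q'}_b\big).$$
*If the machine halts, then $\operatorname{val}(P)=1$ for some $d$ and $P$. Otherwise $\operatorname{val}(P)\le1/2$ for all $d$ and $P$.*

This is the tracial form of $\mathrm{MIP}^*=\mathrm{RE}$; see also Goldbring and Hart (2024). The number $c_{qq'ab}$ is the probability of the question pair $(q,q')$ times the indicator that the answers $(a,b)$ win. Every $\operatorname{val}(P)$ is the winning probability of a strategy on a maximally entangled state. In the halting case, the perfect strategy of Ji et al. is finite-dimensional, projective and consistent. Its state is therefore a trace on the algebra generated by the projections, and an irreducible summand gives value $1$.

Replacing complex matrices by real matrices of twice the size preserves the value. So the Fact also holds over $\mathbb R$.

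**Lemma A.1.** *From a Turing machine one can compute matrix polynomials $p_1,\dots,p_r$, which take symmetric values, such that:*

1. *if the machine halts, then all $p_j(x)$ are positive definite for some $d$ and $x$;*
2. *if all $p_j(x)$ are positive semidefinite for some $d$ and $x$, then the machine halts.*

*Proof.* Let $\chi(\lambda)=\prod_{a=1}^k(\lambda-a)$, and let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for the points $1,\dots,k$. Choose a rational $\epsilon\in(0,1)$ with $3\epsilon\sum c_{qq'ab}<1/4$.

We have $|\chi(\lambda)|\geq\operatorname{dist}(\lambda,\{1,\dots,k\})^k$. Hence we can compute a rational $\delta>0$ with the following property. Whenever $\chi(\lambda)^2\le\delta$, the number $\lambda$ lies within $1/4$ of some $a'\in\{1,\dots,k\}$, and $|\ell_a(\lambda)-\ell_a(a')|\le\epsilon$ for all $a$.

Take letters $x_q$ for $q\in\mathcal Q$ and two further letters $x',x''$. Put
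$$A_q=x_q+x_q^\top,\qquad W=\sum c_{qq'ab}\,\ell_a(A_q)\ell_b(A_{q'}),\qquad B=W+x'x''-x''x'.$$
Our polynomials are
$$\delta I-\chi(A_q)^2\quad(q\in\mathcal Q)\qquad\text{and}\qquad B+B^\top-\tfrac32I,$$
each multiplied by a positive integer to clear denominators.

Suppose the machine halts. Take real measurements of value $1$, and choose $x_q$ so that $A_q=\sum_aaP^q_a$. Then $\chi(A_q)=0$ and $\operatorname{tr}(I-W)=0$. So $x'$ and $x''$ can be chosen with $B=I$. All the polynomials are then positive definite.

Suppose instead that all the polynomials are positive semidefinite at some $x$. Let $P^q_a$ be the spectral projection of $A_q$ for the interval $[a-\frac14,a+\frac14]$. These projections form projective measurements, and $\|\ell_a(A_q)-P_a^q\|\le\epsilon$ in operator norm. Hence
$$\Big|\tfrac1d\operatorname{tr}W-\operatorname{val}(P)\Big|\le(2\epsilon+\epsilon^2)\sum c_{qq'ab}<\tfrac14 .$$
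Taking the trace of the last polynomial gives $\frac1d\operatorname{tr}W\geq\frac34$. Thus $\operatorname{val}(P)>\frac12$, and the machine halts. ∎

#### A.6.3. The reduction

With $p_1,\dots,p_r$ from Lemma A.1 and new letters $w,y_1,\dots,y_r,z,u,v$, define
$$f_1=(x,\ x^\top,\ w),\qquad f_2=\Big(x,\ x^\top,\ \sum_{j}y_j^\top p_j(x)\,y_j+z^\top z+uv-vu\Big).$$
Here $x$ lists all arguments of the $p_j$, and $x^\top$ lists their transposes. Clearly $\operatorname{Im}_d(f_2)\subseteq\operatorname{Im}_d(f_1)$. Let $G_1,G_2$ be the mixed diagrams given by Theorem 1.

**The machine does not halt.** For every $d$ and $x$, some $p_j(x)$ has a negative eigenvalue. The trace of $\sum_jy_j^\top p_j(x)y_j+z^\top z$ therefore takes every real value. Adding a commutator then produces every matrix. So $\operatorname{Im}_d(f_2)=\operatorname{Im}_d(f_1)$ for all $d$. By Proposition 1(a), the diagrams are equivalent in every dimension.

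**The machine halts.** Choose $d$ and $x^\circ$ such that all $p_j(x^\circ)$ are positive definite. The point $(x^\circ,x^{\circ\top},-I)$ lies in $\operatorname{Im}_d(f_1)$. Suppose it were the limit of points
$$g_\nu^{-1}\,(x_\nu,\ x_\nu^\top,\ w_\nu)\,g_\nu,$$
where each $(x_\nu,x_\nu^\top,w_\nu)$ is a value of $f_2$.

The matrix $g_\nu^{-1}p_j(x_\nu)g_\nu$ is a fixed noncommutative polynomial in the first two groups of coordinates. It therefore converges to $p_j(x^\circ)$. For large $\nu$, the symmetric matrices $p_j(x_\nu)$ thus have only positive eigenvalues. This forces $\operatorname{tr}w_\nu\geq0$, whereas $\operatorname{tr}w_\nu\to-d$.

Hence the two images have different closures. By Proposition 1(a), the diagrams are not $d$-equivalent.

**Equality constraints.** In either case, fix $x$ and $g$. The last coordinate of $\operatorname{Im}_d(f_2)$ then covers the half-space of matrices with nonnegative trace. A polynomial that vanishes on $\operatorname{Im}_d(f_2)$ therefore vanishes on $\operatorname{Im}_d(f_1)$. Proposition 1(c) completes the proof. ∎

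### A.7. Proof of Theorem 3

Membership in $\forall\exists\mathbb R$ was shown in Appendix A.6.1. Saturation is a special case of equivalence, so it suffices to prove that saturation is hard.

By Schaefer and Štefankovič (2024, Corollary 1.3), it is $\forall\exists\mathbb R$-hard to decide sentences
$$\forall\xi\in[-1,1]^n\ \ \exists\eta\in[-1,1]^m:\ \ \varphi(\xi,\eta),\tag{A.6}$$
where $\varphi$ is a negation-free Boolean combination of weak inequalities. Its terms are built from the variables and $0,1,+,\times$.

Write $\varphi$ as $h\geq0$, where $h$ is built with $+,-,\times$ and $\max$. Disjunction becomes a maximum, and conjunction becomes $\min(a,b)=-\max(-a,-b)$. Introduce a variable for every subexpression of $h$. Impose the following equations, with new slack variables $s,s'$ in each case:

- $\xi_j(1+x_j^2)=2x_j$ for each $j$, where $x\in\mathbb R^n$ is new;
- $\eta_j^2+s^2=1$ for each $j$;
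- $c=a+b$, $c=a-b$ or $c=ab$ for each arithmetic operation;
- $c-a=s^2$, $c-b=s'^2$ and $ss'=0$ for each operation $c=\max(a,b)$;
- $h=s^2$.

Let $q(x,w)$ be the sum of the squared residuals, where $w$ collects all variables other than $x$. The map $x_j\mapsto2x_j/(1+x_j^2)$ sends $\mathbb R$ onto $[-1,1]$. So (A.6) holds exactly when $q(x,\cdot)$ has a zero for every $x$.

If $x$ is bounded and $q\le1$, then $w$ is bounded, by induction over the subexpressions. For a maximum, $|ss'|\le1$ bounds one of the two slack variables. This bounds $c$, and then the other slack variable.

Apply Theorem 1 with $d=1$ to
$$f(x,w,v)=\big(x,\ v-v^2q(x,w)\big).$$
This map has no transposes, and it has polynomial size because its degree is bounded and its coefficients are polynomially bounded.

If (A.6) holds, then $f$ is surjective. Otherwise $q(x^\circ,\cdot)$ has no zero for some $x^\circ$. By the boundedness just shown and compactness, there is $\delta>0$ such that $q(x,w)\geq\delta$ for all $w$ and all $x$ near $x^\circ$. For these $x$, the last coordinate of $f$ is at most $1/(4\delta)$. So the image of $f$ is not dense.

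By Proposition 1(b), the resulting diagram, of either kind, is $1$-saturated exactly when (A.6) holds. ∎
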